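\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumitem}

\floatstyle{ruled}
\newfloat{policy}{tb}{lop}
\floatname{policy}{Policy}

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Round}{\textsc{Round}}
\newcommand{\Val}{\textsc{Value}}
\newcommand{\QVal}{\textsc{QValue}}
\newcommand{\Act}{\textsc{Action}}

\title{Nearly Instance-Optimal Planning on Arbitrary State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of optimal Q-values at a given state of a discounted Markov Decision Process (MDP), using a simulator. There are $A$ actions, and the state space and transition kernel are arbitrary. We show that the cost of bounding the optimal value from above is governed, \emph{for each MDP separately}, by the size $C$ of the smallest pruned search tree that proves the bound. In this size, chance outcomes are weighted by their probabilities instead of being counted. Every sound black-box planner needs $(C-1)/3$ simulator calls. We give one planner that needs $C^{1+o(1)}e^{o(T)}$ calls, where $T$ is the effective search depth and the limit is $\gamma\to1$ with $A$ fixed. With another tuning, its cost is quasi-polynomial in $C$, $A$, $1/(1-\gamma)$ and the inverse accuracy $1/\eps$. As a consequence, an MDP with near-optimal branching factor $\kappa>1$ can be solved with $(1/\eps)^{(1+o(1))\log\kappa/\log(1/\gamma)}$ calls, without knowledge of $\kappa$. This exponent is optimal, and it is the exponent of deterministic tree search.
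\end{abstract}

\section{Introduction}

How many samples does it take to learn optimal Q-values when the state space is continuous? Shah and Xie~\cite{SX} studied this question for Lipschitz MDPs in dimension $d$ that are observed along one trajectory. Their nearest neighbor Q-learning uses $\widetilde O(\eps^{-(d+3)})$ samples, and they proved that $\widetilde\Omega(\eps^{-(d+2)})$ are necessary. Zhao and Lai~\cite{ZL} closed this gap. Learning the whole Q-function therefore suffers from the curse of dimensionality.

The standard way around the curse is to use a simulator and to compute Q-values only at the current state. The cost then no longer depends on the state space~\cite{KMN,BJKK}, but in the worst case it is exponential in the horizon. Tree search is useful because most problems are not the worst case. The natural question is thus what planning costs on a \emph{given} MDP.

For deterministic dynamics the answer is classical. A search algorithm must expand every node whose optimistic value exceeds the optimum, and, up to ties, A$^*$ expands no others~\cite{DP}. With discounting, this gives the rate $(1/\eps)^{\log\kappa/\log(1/\gamma)}$, where $\kappa$ is the branching factor of the near-optimal nodes~\cite{HM}. For stochastic dynamics, the instance-dependent bounds that we know either grow with the number of possible next states or involve a quantity that can be infinite~\cite{SKM,GVM}. The difficulty is that one sample per transition lets a planner choose its actions with hindsight, whereas several samples per transition multiply the branching factor.

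\medskip\noindent{\bf Summary of results.}
We prove an analogue of the optimality of A$^*$ for general MDPs. Let $\beta=1/(1-\gamma)$. Call a planner \emph{sound} if on every MDP its output is an upper bound on the optimal value with probability at least $3/4$. Suppose that a sound planner, possibly tailored to one MDP, proves the bound $v$ on that MDP with $N$ calls. Then the MDP has a search tree of size $C\le 3N+1$ that proves the same bound (Theorem~\ref{thm:lower}). Conversely, whenever such a tree exists, our planner proves the bound $v+\eps$ without being told the tree (Theorem~\ref{thm:main}). Depending on one tuning parameter, it uses
\[
C^{\,1+O(\log\log\beta/\log\beta)}\,(\beta/\eps)^{O(\beta/\log^2\beta)}
\qquad\text{or}\qquad
C^{\,O(\log(A\beta))}\,(A\beta/\eps)^{O(\log^2(A\beta))}
\]
calls. The first bound is for fixed $A$ and large $\beta$. Its second factor is $e^{o(T)}$, where $T\approx\beta\log(\beta/\eps)$ is the search depth. The second bound holds for all parameters.

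The planner stores no tree. It lowers an implicit upper bound on the value function in rounds. Each round runs a softmax rollout, restarts it whenever it is killed, and counts the restarts. The main step of the analysis shows that a round lowers the bound by about $\log m$ times the softmax temperature. Here $m$ is the tuning parameter, and for $m$ close to $\beta$ a round multiplies the cost by little more than $m$. A soft minimum lets the planner give up on regions where its budget is too small.

The main features of the results are the following.
\begin{itemize}[itemsep=0mm,leftmargin=*]
\item {\bf No regularity.} We assume no metric, density, mixing, action gap or bound on the number of next states.
\item {\bf Upper and lower bounds for each instance.} Both are stated in terms of the same quantity.
\item {\bf The sharp exponent.} If the smallest tree grows exponentially with depth, our planner has asymptotically the same growth rate.
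\item {\bf Policies and stopping.} A version of the planner stops by itself and returns a near-optimal policy. Its cost is governed by the expected number of near-optimal nodes (Theorem~\ref{thm:pac}).
\end{itemize}
Table~\ref{tab} compares the resulting exponents with earlier ones. Appendix~\ref{app:related} discusses earlier work and the sources of our tools.

\begin{table}[t]
\centering\small
\caption{Exponent of $1/\eps$ in the sample complexity. The first row concerns the whole Q-function and one trajectory; the others concern one state and a simulator. Each paper has its own definition of $\kappa$. The last row is for fixed $A$ and $\kappa>1$ as $\gamma\to1$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Dynamics & Exponent & Adapts to the instance\\
\midrule
\cite{SX}, \cite{ZL} & Lipschitz, dimension $d$ & $d+3$, $d+2$ & No\\
\cite{KMN} & arbitrary & unbounded & No\\
\cite{BJKK} & arbitrary & a function of $A$ and $\gamma$ & No\\
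\cite{HM} & deterministic & $\log\kappa/\log(1/\gamma)$ & Yes\\
\cite{BM} & open-loop policies only & $\max\{2,\log\kappa/\log(1/\gamma)\}$ & Yes\\
\cite{GVM} & at most $b$ next states & $\max\{2,\log(b\kappa)/\log(1/\gamma)\}$ & Yes\\
This paper & arbitrary & $(1+o(1))\log\kappa/\log(1/\gamma)$ & Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}

\noindent{\bf Notation.}
Logarithms are natural, $y^+=\max\{y,0\}$, and $\Hn_i=\sum_{t=1}^i1/t$, with $\Hn_0=0$. Constants in $O(\cdot)$ are universal unless parameters are said to be fixed. All sets, functions and policies are measurable.

\medskip\noindent{\bf Markov Decision Process.}
An MDP $\mM$ has a measurable state space $\mX$, an action set $\mA$ of finite size $A\ge2$, and a discount factor $\gamma\in(0,1)$. Taking action $a$ at state $x$ produces a reward with mean $r(x,a)$ and a next state with law $P(\cdot\,|\,x,a)$. For bounded $U:\mX\to\mathbb R$ write
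\[
PU(x,a)=\int U(y)P(dy\,|\,x,a),\qquad Q_U=r+\gamma PU,\qquad FU(x)=\max_aQ_U(x,a).
\]
The optimal value function $V^*$ is the bounded fixed point of $F$, and $Q^*=Q_{V^*}$. We fix a root state $x_0$.

\begin{assumption}\label{ass}
Rewards lie in $[0,1]$. A heuristic $\bar V:\mX\to[0,\beta]$ with $F\bar V\le\bar V$ is available.
\end{assumption}

The choice $\bar V\equiv\beta$ always qualifies, and it is our default. Any heuristic satisfies $\bar V\ge V^*$.

\medskip\noindent{\bf Planners.}
A planner accesses states through opaque handles, starting with a handle to $x_0$. It can read $\bar V$ at any handle it holds. A \emph{call} submits such a handle and an action, and returns a freshly sampled reward and a new handle to the sampled next state. A planner is \emph{sound} if, on every instance satisfying Assumption~\ref{ass}, its output is at least $V^*(x_0)$ with probability at least $3/4$. It is \emph{$\eps$-correct} if, on every such instance, its output is within $\eps$ of $V^*(x_0)$ with probability at least $3/4$.

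\medskip\noindent{\bf Search trees.}
A history of depth $t$ is a sequence $h_t=(x_0,a_0,\dots,a_{t-1},x_t)$. For a set $E$ of histories define
\[
\Lambda(E)=\sum_{t\ge0}\ \sum_{a_0,\dots,a_{t-1}}\Pr\big(h_t\in E\ \text{ when the actions }a_0,\dots,a_{t-1}\text{ are played}\big).
\]
Thus $\Lambda(E)$ is the expected number of nodes in $E$ when one next state is sampled for every action at every node.

\begin{defn}[Trees and certificates]
A \emph{tree} is a set $S$ of histories that contains the root and is closed under taking prefixes. Its \emph{size} is $|S|=\Lambda(S)$. With $\sigma=\inf\{t:h_t\notin S\}$, its \emph{optimistic values} are
\[
Q_S(a)=\sup_{\pi:\,a_0=a}\E_\pi\Big[\sum_{t<\sigma}\gamma^tr(x_t,a_t)+\gamma^\sigma\bar V(x_\sigma)\Big],\qquad V_S=\max_aQ_S(a).
\]
The supremum is over deterministic history-dependent policies, and the last term is $0$ if $\sigma=\infty$. The \emph{certificate size} of the instance is
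\[
C(\eps)=\inf\{|S|:\ V_S\le V^*(x_0)+\eps\}.
\]
\end{defn}

We always have $Q_S(a)\ge Q^*(x_0,a)$. If $\beta\gamma^T\le\eps\le1$, the full tree of depth less than $T$ gives $C(\eps)\le A^T$, whatever the number of next states. For deterministic dynamics, the smallest certificate consists of the root and the nodes whose optimistic value exceeds $V^*(x_0)+\eps$.

\section{Planning Using Restarted Rollouts}\label{sec:alg}

The planner has one tuning par\-am\-e\-ter, an integer $m\ge64$. Put $\ell=\log(2A\beta)$, $u=\log m$, and
\begin{gather*}
B=6m\ell u,\qquad D=Bu,\qquad D_0=D-B-\ell,\\
\rho=1-\frac{\log(m/2)}{D+2},\qquad \tau_j=\beta\rho^j,\qquad c_j=\tau_j-\tau_{j+1}.
\end{gather*}
Let $L$ be the least integer with $\rho^L\le1-(u+1)/u^2$. Since $D(u+1)/u^2=B+6m\ell$, these definitions give
\begin{equation}\label{eq:par}
D_0\ge9m,\qquad \rho^2\ge\tfrac12,\qquad (D+1)\rho^L+4m\ell+m\le D_0,\qquad L=\frac Bu\big(1+O(1/u)\big).
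\end{equation}
The sampling parameters are $\Theta=A\beta m$, $\zeta=\Theta^{-30}$, $\xi=\min\{1/4,m/\beta\}$, and
\[
q=\lceil\log_2(1/\zeta)\rceil,\qquad n=\lceil(\beta+m)\log(1/\zeta)\rceil,\qquad M=\lceil \Hn_n^2\,\xi^{-2}\log(2/\zeta)\rceil .
\]

\subsection{Implicit Value Functions}

The planner works with deterministic functions $U_{k,j}:\mX\to\mathbb R$, indexed by a \emph{rank} $k\ge0$ and a \emph{round} $j\ge0$. Informally, $U_{k,j}$ is an upper bound on $V^*$ that comes within $D\tau_j$ of every tree of size $e^{kB}$.

Set $U_{0,j}=\bar V$. For $k\ge1$, Section~\ref{sec:round} defines a randomized routine $\Round(k,j,x)$ with output in $[c_j-\tau_j\Hn_n,\,c_j]$, and we set
\begin{equation}\label{eq:U}
U_{k,0}\equiv D_0\tau_0,\qquad U_{k,j+1}(x)=U_{k,j}(x)+\E\,\Round(k,j,x).
\end{equation}
These functions are never stored. They are accessed through two unbiased multilevel estimators, in which every invocation uses fresh randomness.
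\begin{itemize}[itemsep=0mm,leftmargin=*]
\item $\Val(k,j,x)$ estimates $U_{k,j}(x)$. For $k=0$ it returns $\bar V(x)$. Otherwise it starts from $D_0\tau_0$ and adds, for each $i<j$, the average of $M4^{j-i}$ invocations of $\Round(k,i,x)$.
\item $\QVal(k,j,x,a)$, for $k\ge1$, estimates $Q_{U_{k,j}}(x,a)$. It starts from $\gamma D_0\tau_0$ plus the average of $M4^j$ rewards sampled at $(x,a)$. For each $i<j$ it adds $\gamma$ times the average of $M4^{j-i}$ invocations of $\Round(k,i,X')$, each at a fresh $X'\sim P(\cdot\,|\,x,a)$.
\end{itemize}

\subsection{A Smoothed Bellman Operator}

Let $s_j=4m\tau_j$ and $\lambda=1/(2\beta)$. For $z\in\mathbb R^{\mA}$ and $o\in\mathbb R$ define
\begin{gather*}
f_j(z)=\tau_j\log\sum_ae^{z_a/\tau_j},\qquad
\varphi_j(z,o)=-s_j\log\Big[(1-\lambda)e^{-f_j(z)/s_j}+\lambda e^{-o/s_j}\Big],\\
p_j(z,o)=\lambda e^{(\varphi_j(z,o)-o)/s_j}\in(0,1).
\end{gather*}
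Thus $f_j$ is a soft maximum, $\varphi_j$ is a soft minimum of $f_j(z)$ and $o$, and $p_j$ is the weight that this minimum puts on $o$. For $k\ge1$ let
\[
O_{k,j}=U_{k-1,j+L}+\tau_{j+L},\qquad (\Phi_{k,j}U)(x)=\varphi_j\big(Q_U(x,\cdot),\,O_{k,j}(x)\big).
\]
The operator $\Phi_{k,j}$ chooses softly between a Bellman backup and a bound from the rank below. It is important that the minimum is $4m$ times softer than the maximum.

\subsection{Sampling an Action}

The rollouts must follow the softmax policy of $Q_{U_{k,j}}$ almost exactly, although only noisy estimates are available. Given a preliminary estimate $\hat z$ of $Q_{U_{k,j}}(x,\cdot)$, the routine $\Act(k,j,x,\hat z)$ makes at most $3q$ trials of the following form.
\begin{enumerate}[itemsep=0mm]
\item Propose $a$ with probability proportional to $e^{\hat z_a/\tau_j}$.
\item Draw $q$ independent copies of $(\QVal(k,j,x,a)-\hat z_a)/\tau_j$. Clip them to $[-\frac12,\frac12]$ to obtain $Y_1,\dots,Y_q$.
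\item Return $a$ with probability $\frac12\big(1+\sum_{i=1}^qY_1\cdots Y_i/i!\big)$, which lies in $[0,1]$.
\end{enumerate}
If every trial fails, it returns a fixed action.

\subsection{Rollouts with Restarts}\label{sec:round}

Policy~\ref{alg} completes the definition. The recursion is well founded, because $\Round(k,j,\cdot)$ invokes only rounds with a smaller value of $j+kL$.

\begin{policy}[H]
\caption{Restarted Rollout Planning (RRP)}\label{alg}
{\bf Routine} $\Round(k,j,x)$: set $y=x$ and $I=0$, and repeat the following step at most $n$ times.
\begin{enumerate}[itemsep=0mm]
\item Draw $\hat U=\Val(k,j,y)$, $\hat o=\Val(k-1,j+L,y)+\tau_{j+L}$, and $\hat z_a=\QVal(k,j,y,a)$ for each $a$. Set $\hat\omega=(\hat U-\varphi_j(\hat z,\hat o))/\tau_j$.
\item With probability $1-e^{-(\hat\omega-2\xi)^+}$ the rollout is \emph{killed}. If it is, leave the loop with probability $1/m$; otherwise set $I\leftarrow I+1$, $y\leftarrow x$, and begin the next step.
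\item With probability $\min\{1,2p_j(\hat z,\hat o)\}$ leave the loop.
\item Draw $a=\Act(k,j,y,\hat z)$. With probability $1-\gamma$ leave the loop. Otherwise replace $y$ by a sample from $P(\cdot\,|\,y,a)$.
\end{enumerate}
After the loop, return $c_j-\tau_j\Hn_I$.

\medskip
{\bf Planner} RRP$(C,\eps,\delta)$: let $K=\lceil\log(4AC\beta/\eps)/B\rceil$, and let $J$ be least with $D\tau_J\le\eps/4$. For each $a$, return $\hat Q(a)$, defined as $\xi\tau_J$ plus the average of $\lceil\log(2/\delta)\rceil$ invocations of $\QVal(K,J,x_0,a)$.
\end{policy}

\section{Main Results}

Our main result says that RRP competes with every tree of a given size. It is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $C\ge1$ and $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, the output of {\rm RRP}$(C,\eps,\delta)$ satisfies
\[
Q^*(x_0,a)\ \le\ \hat Q(a)\ \le\ \inf_{|S|\le C}Q_S(a)+\eps\qquad\text{for all }a\in\mA.
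\]
The number of calls is always at most $C^{\alpha_1}(\Theta/\eps)^{\alpha_2}\log(2/\delta)$, where
\[
\alpha_1=1+O\!\left(\frac{\log A+\log(1+\beta/m)+\log\log\Theta}{\log m}\right),\qquad
\alpha_2=O\big(m\log m\,\log^2\Theta\big).
\]
\end{thm}

In particular, for $\delta\le1/4$ the estimate $\max_a\hat Q(a)$ is sound, whether or not the input $C$ is large enough for it to be accurate.

\medskip\noindent{\bf Choice of $m$.} Two choices are of particular interest. The first is for large $\beta$ and $A\le\beta$, and the second is for all parameters:
\begin{align}
m&=\lceil\beta/\log^5\beta\rceil: & \alpha_1&=1+O\Big(\frac{\log A+\log\log\beta}{\log\beta}\Big), & \alpha_2&=O\Big(\frac{\beta}{\log^2\beta}\Big);\label{eq:sharp}\\
m&=64: & \alpha_1&=O(\log(A\beta)), & \alpha_2&=O(\log^2(A\beta)).\label{eq:quasi}
\end{align}

\noindent{\bf Space and computational complexity.}
The recursion has depth $O(J+KL)$, and each level stores $O(A+q)$ numbers and $O(1)$ handles. For both choices of $m$, the memory is therefore polynomial in $A$, $\beta$ and $\log(C/\eps)$. The bound of Theorem~\ref{thm:main} also holds, with other constants, for the number of elementary operations on real numbers.

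\subsection{Lower Bounds and Special Cases}

The converse holds on every instance, with no loss in the exponent. It is proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Fix an instance satisfying Assumption~\ref{ass}. Suppose that on this instance a sound planner makes $N$ calls in expectation, and outputs at most $v$ with probability at least $3/4$. Then some tree has $|S|\le3N+1$ and $V_S\le v$. Consequently, every $\eps$-correct planner makes at least $(C(2\eps)-1)/3$ calls in expectation on this instance.
\end{thm}

Some restriction such as opaque handles is needed here, because a planner that recognizes repeated states can be much faster on a small finite MDP. If each state determines its history, as a record of moves or tokens does, then the proof also applies to planners that read the states.

Let $N^*(\eps)$ be the infimum of the expected number of calls, on the given instance, over sound planners whose output there is at most $V^*(x_0)+\eps$ with probability at least $3/4$. The two theorems give the following.

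\begin{cor}\label{cor:inst}
For every instance, every $\eps\in(0,1)$ and every $m\ge64$,
\[
\frac{C(\eps)-1}{3}\ \le\ N^*(\eps)\ \le\ C(\eps/2)^{\alpha_1}(\Theta/\eps)^{O(\alpha_2)} .
\]
\end{cor}

A certificate shows that no policy is much better than $V^*(x_0)$, but it need not exhibit a good policy. For that task we use the usual measure of optimistic planning. Let $T=T(\eps)$ be least with $\beta\gamma^T\le\eps$. Let $V_T(x,t)$ and $Q_T(x,t,a)$ be the optimal values at time $t$ when all rewards from time $T$ on are set to zero. Define the accumulated gap and the expected number of near-optimal nodes by
\[
\Gamma(h_t)=\sum_{s<t}\gamma^s\big(V_T(x_s,s)-Q_T(x_s,s,a_s)\big),\qquad
\mN(\eps)=\Lambda\{h_t:\ t<T,\ \Gamma(h_t)\le2\beta\gamma^t\}.
\]
The \emph{near-optimal branching factor} is $\kappa=\limsup_{\eps\to0}\mN(\eps)^{1/T(\eps)}\in[1,A]$. The next theorem is proved in Appendix~\ref{app:pac}, and its corollaries in Appendix~\ref{app:cor}.

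\begin{thm}\label{thm:pac}
There is a planner that takes $m\ge64$ and $\eps,\delta\in(0,1)$ as input and, on every MDP with rewards in $[0,1]$, does the following with probability at least $1-\delta$. It stops after at most
\[
\mN(\eps)^{\alpha_1}(\Theta/\eps)^{O(\alpha_2)}\log(2/\delta)
\]
calls. It returns a number $\hat V$ and a randomized policy $\pi$ with $|\hat V-V^*(x_0)|\le5\eps$ and $V^\pi(x_0)\ge V^*(x_0)-5\eps$. The policy uses the simulator, and the same bound holds for the calls needed to execute it.
\end{thm}

We say that a planner has \emph{exponent} at most $p$ on an instance if, for fixed $\delta$, it needs $\eps^{-p-o(1)}$ calls as $\eps\to0$.

\begin{cor}\label{cor:kappa}
Fix $A$ and $\kappa\in(1,A]$, and let $\beta$ be large. On every instance with branching factor at most $\kappa$, the planner of Theorem~\ref{thm:pac} with the choice \eqref{eq:sharp} has exponent at most
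\[
\Big(1+O\Big(\frac{\log\log\beta}{\log\beta}\Big)\Big)\frac{\log\kappa}{\log(1/\gamma)} .
\]
On some deterministic instance with branching factor $\kappa$, every $\eps$-correct planner needs $\eps^{-\log\kappa/\log(1/\gamma)+o(1)}$ calls in expectation.
\end{cor}

The last corollary returns to the Lipschitz kernels of Shah and Xie.

\begin{cor}\label{cor:lip}
Let $\mX\subset\mathbb R^d$ be compact. Suppose that the kernel has a density with $|p(y|x,a)-p(y|x',a)|\le W_p(y)\|x-x'\|$ for an integrable $W_p$, and that almost every state has a unique optimal action. Then $\kappa=1$. With the choice \eqref{eq:quasi}, the planner of Theorem~\ref{thm:pac} has exponent $O(\log^2(A\beta))$ in every dimension $d$.
\end{cor}

This does not conflict with the lower bound $\eps^{-(d+2)}$ of~\cite{SX}, which concerns estimation at all states at once.

\section{Conclusions}

On any MDP, the cost of proving an upper bound on the optimal value is governed by the size of the smallest search tree that proves it. For long horizons and a fixed number of actions, stochastic transitions asymptotically leave the effective branching factor unchanged, however many next states there are.

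The two sides of Corollary~\ref{cor:inst} are not equal. We do not know whether $\mathrm{poly}(C,A,\beta,1/\eps)$ calls always suffice, since our general bound is quasi-polynomial. Theorem~\ref{thm:pac} is asymptotically sharp for each branching factor $\kappa>1$, but we do not claim that it is sharp for each instance. Finally, the constants of RRP are far too large for practical use.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
\bibitem{BSS} D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 2010.
\bibitem{BM} S. Bubeck and R. Munos. Open loop optimistic planning. \emph{COLT}, 2010.
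\bibitem{BuM} L. Bu\c{s}oniu and R. Munos. Optimistic planning for Markov decision processes. \emph{AISTATS}, 2012.
\bibitem{DP} R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A$^*$. \emph{Journal of the ACM}, 1985.
\bibitem{DeG} M. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 1959.
\bibitem{DHKN} S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{GC} D. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{SC} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.
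\bibitem{GVM} J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. \emph{NIPS}, 2016.
\bibitem{Hei} S. Heinrich. Multilevel Monte Carlo methods. \emph{Large-Scale Scientific Computing}, 2001.
\bibitem{HM} J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. \emph{EWRL}, 2008.
\bibitem{KMNt} M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NIPS}, 1999.
\bibitem{KMN} M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 2002.
\bibitem{Lev} S. Levine. Reinforcement learning and control as probabilistic inference: tutorial and review. arXiv:1805.00909.
\bibitem{MRZ} M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
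\bibitem{SX} D. Shah and Q. Xie. Q-learning with nearest neighbors. \emph{NeurIPS}, 2018. arXiv:1802.03900.
\bibitem{SKM} B. Sz\"or\'enyi, G. Kedenburg and R. Munos. Optimistic planning in Markov decision processes using a generative model. \emph{NIPS}, 2014.
\bibitem{Tod} E. Todorov. Linearly-solvable Markov decision problems. \emph{NIPS}, 2006.
\bibitem{Noise} When does noise make optimal planning easier? Preprint, arXiv:2612.32437.
\bibitem{ZL} P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.
\end{thebibliography}}

\appendix

\section{Related works}\label{app:related}

Planning at a cost independent of the state space began with the sparse sampling of Kearns, Mansour and Ng~\cite{KMN}, which is quasi-polynomial in $1/\eps$. Beck, Jentzen, Kleinberg and Kruse~\cite{BJKK} obtained a polynomial bound through a multilevel fixed-point iteration. Their sample sizes grow by a factor of at least $4A^2\beta^2$ per level on every instance. Polynomial bounds are also known for MDPs with a fixed entropy regularization~\cite{SC,MRZ}. In our setting there is no regularization, and the temperature is only a device of the algorithm. The preprint~\cite{Noise} asks when noise makes planning easier; we make no assumption about the noise.

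The closest line of work is optimistic planning. It covers deterministic systems~\cite{HM}, open-loop policies~\cite{BM}, known finitely supported transitions~\cite{BuM}, and unknown finitely supported transitions~\cite{SKM}. TrailBlazer~\cite{GVM} allows infinitely many next states, and its bound is then polynomial when an additional problem-dependent quantity is finite. Our $\kappa$ follows this literature, and the measure $\Lambda$ counts nodes of the trajectory trees of~\cite{KMNt}. Theorem~\ref{thm:lower} adapts the argument of Dechter and Pearl~\cite{DP}, which hides a good solution below an unexpanded node.

Several tools are borrowed. The estimators $\Val$ and $\QVal$ are multilevel Monte Carlo~\cite{Hei,Giles}, used recursively as in~\cite{BJKK}. The routine $\Act$ is a version of the exponential Bernoulli race~\cite{DHKN}. Estimating the logarithm of a probability by a harmonic number is inverse binomial sampling~\cite{DeG}. The exponential transformation of a soft Bellman equation comes from linearly solvable control~\cite{Tod}, and it is known to be optimistic under stochastic dynamics~\cite{Lev}. Upper bounds from optimistic relaxations are standard~\cite{BSS}, and Goldberg and Chen~\cite{GC} iterate such a relaxation for optimal stopping.

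The new ingredients are the progress estimate for a relaxation with a soft obstacle (Lemma~\ref{lem:progress}) and its use, rank by rank, to compete with an unknown tree.

\section{Proof of the Main Result: Theorem~\ref{thm:main}}\label{app:main}

The proof has three steps.

{\bf Step 1. What a round computes.} Up to a small shift, a round adds to the current function the temperature times the logarithm of a survival probability. This preserves the inequality $\Phi U\le U$, and hence $U\ge V^*$.

{\bf Step 2. Comparison with a tree.} We divide an arbitrary tree into ranks. We then show that the survival probability is small wherever the current function is close to violating its error bound.

{\bf Step 3. Counting the calls.} Each round multiplies the cost by a fixed factor, and each rank costs as much as $L$ rounds.

\subsection{What a Round Computes}

Fix $k\ge1$ and $j\ge0$. We drop these indices from $U,O,\Phi,\tau,s,c$. For bounded $G$ write $F_\tau G(x)=f_j(Q_G(x,\cdot))$. Define
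\[
\omega=\frac{U-\Phi U}{\tau},\qquad p(x)=p_j\big(Q_U(x,\cdot),O(x)\big),\qquad \pi(a|x)=e^{(Q_U(x,a)-F_\tau U(x))/\tau}.
\]

\begin{lem}[The operator]\label{lem:op}
The operator $\Phi$ is monotone. For bounded $G$ and constants $b\ge0$:
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $\min\{FG,O\}\le\Phi G\le O+s\ell$ and $\Phi(G+b)\le\Phi G+\gamma b$;
\item $\Phi U\le F_\tau U-sp+s/\beta$;
\item $\Phi G\le\Phi U+(1-p)(F_\tau G-F_\tau U)$;
\item $\Phi_{k,j+1}G\le\Phi_{k,j}G$.
\end{enumerate}
\end{lem}

\begin{proof}
As a function of $f_j(z)$, the soft minimum is increasing and concave, with derivative $1-p_j\in(0,1)$. It lies between $\min\{f_j(z),o\}$ and $o+s\log(1/\lambda)$. This gives monotonicity, (a) and (c).

For (b), the definitions give $\Phi U=F_\tau U+s\log\frac{1-p}{1-\lambda}$, and $-\log(1-\lambda)\le1/\beta$.

For (d), the soft maximum and the weighted soft minimum are both nondecreasing in their temperatures, the latter by the power mean inequality. Moreover $U_{k-1,i+1}\le U_{k-1,i}+c_i$, so $U_{k-1,i}+\tau_i$ is nonincreasing in $i$. Hence $O_{k,j+1}\le O_{k,j}$.
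\end{proof}

\begin{lem}[Sampling]\label{lem:sample}
The average of $b$ independent invocations of $\Val(k,j,x)$, or of $\QVal(k,j,x,a)$, deviates from its mean by more than $t\tau$ with probability at most $2(\zeta/2)^{bt^2/\xi^2}$. If $\|\hat z-Q_U(x,\cdot)\|_\infty\le\xi\tau$, then the law of $\Act(k,j,x,\hat z)$ is within total variation distance $(6q+1)\zeta$ of $\pi(\cdot|x)$.
\end{lem}

\begin{proof}
Each estimator is a sum of independent bounded terms. We have $\tau_i^2\le2^{j-i}\tau_j^2$ for $i\le j$, and $\tau_j^2\ge2^{-j}$. The sum of the squared ranges is therefore at most
\[
\frac1{M4^j}+\sum_{i<j}\frac{\tau_i^2\Hn_n^2}{M4^{j-i}}\le\frac{2\tau^2\Hn_n^2}{M}.
\]
Hoeffding's inequality proves the first claim.

For the second, let $y_a=(Q_U(x,a)-\hat z_a)/\tau\in[-\frac14,\frac14]$. By the first claim, clipping moves the mean of each $Y_i$ away from $y_a$ by at most $\int_{1/4}^\infty2(\zeta/2)^{16t^2}dt\le\zeta$. By independence, the acceptance probability of $a$ is $\frac12\sum_{i=0}^q(\E Y_1)^i/i!$. This is within $\zeta+2^{-q}\le2\zeta$ of $\frac12e^{y_a}$.

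Rejection sampling with acceptance probabilities exactly $\frac12e^{y_a}$ has output law $\pi(\cdot|x)$. Since $\frac12e^{y_a}\ge\frac13$, it needs more than $3q$ trials with probability at most $(2/3)^{3q}\le\zeta$. Coupling the two procedures trial by trial proves the claim.
\end{proof}

\begin{lem}[One round]\label{lem:round}
Suppose that $\Phi U\le U$. There is a function $Z:\mX\to[0,1]$ such that, with
\[
Y(x)=1-\gamma+\gamma\sum_a\pi(a|x)PZ(x,a),\qquad \tilde Z=\tfrac1m+(1-\tfrac1m)Z,\qquad U'=U+\tau\log\tilde Z,
\]
we have
\begin{gather}
e^{-\omega}\big(p+(1-p)Y\big)\ \le\ Z\ \le\ e^{-(\omega-4\xi)^+}\min\{1,\,4p+Y\},\label{eq:Z}\\
\|U_{k,j+1}-U'-c\|_\infty\le c/(2\beta).\label{eq:err}
\end{gather}
\end{lem}

\begin{proof}
Define an \emph{ideal run} by making three changes to $\Round(k,j,x)$. If any of the $A+2$ estimates in item 1 has error larger than $\xi\tau$, replace all of them by their true values. Draw the action exactly from $\pi(\cdot|y)$. Remove the limit of $n$ steps. Each step ends the run with probability at least $1/(\beta+m)$, so the ideal run is almost surely finite.

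The function $\varphi_j$ is $1$-Lipschitz in the supremum norm. In the ideal run, therefore, $|\hat\omega-\omega|\le2\xi$, and $p_j(\hat z,\hat o)$ is within a factor $e^{2\xi\tau/s}\le2$ of $p$. Since $\omega\ge0$, given the estimates, the probability of not being killed lies in $[e^{-\omega},e^{-(\omega-4\xi)^+}]$. The probability in item 3 lies in $[p,4p]$.

Let $Z(x)$ be the probability that the ideal run from $x$ ends without ever being killed. Conditioning on the first step, and using $Y\le1$, gives \eqref{eq:Z}.

Successive rollouts from $x$ are independent, and each is the last with probability $\tilde Z(x)\ge1/m$. The number $I^\circ$ of restarts in the ideal run thus satisfies
\[
\E\,\Hn_{I^\circ}=\sum_{i\ge1}\frac{\Pr(I^\circ\ge i)}{i}=\sum_{i\ge1}\frac{(1-\tilde Z(x))^i}{i}=-\log\tilde Z(x),\qquad \E (I^\circ)^2\le2m^2 .
\]
By Lemma~\ref{lem:sample}, the actual and ideal runs can be coupled to disagree with probability at most
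\[
n(A+6q+3)\zeta+e^{-n/(\beta+m)}\le\Theta^{-26}.
\]
Here we used $\Theta\ge128$, which gives $n\le2\Theta^2$ and $A+6q+3\le13\Theta$. The Cauchy--Schwarz inequality now yields
\[
|\E\Hn_I-\E\Hn_{I^\circ}|\le(n+2m)\Theta^{-13}\le\Theta^{-10}.
\]
On the other hand $D\le6\Theta^4$, so $c/(2\beta\tau)\ge1/(\beta(D+2))\ge\Theta^{-6}$. Together with \eqref{eq:U}, this proves \eqref{eq:err}.
\end{proof}

\begin{lem}[Upper bounds are preserved]\label{lem:super}
If $\Phi_{k,j}U_{k,j}\le U_{k,j}$, then $\Phi_{k,j+1}U_{k,j+1}\le U_{k,j+1}$.
\end{lem}

\begin{proof}
Put $\tilde Y=\frac1m+(1-\frac1m)Y$. Since $\omega\ge0$, the lower bound in \eqref{eq:Z} gives $\tilde Z\ge e^{-\omega}(p+(1-p)\tilde Y)$. Jensen's inequality gives $\exp(\gamma P\log\tilde Z)\le1-\gamma+\gamma P\tilde Z$, and so
\[
F_\tau U'=F_\tau U+\tau\log\sum_a\pi(a|\cdot)\exp\big(\gamma (P\log\tilde Z)(\cdot,a)\big)\le F_\tau U+\tau\log\tilde Y .
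\]
By Lemma~\ref{lem:op}(c) and the concavity of the logarithm,
\[
\Phi U'\le\Phi U+(1-p)\tau\log\tilde Y\le U-\tau\omega+\tau\log\big(p+(1-p)\tilde Y\big)\le U'.
\]
The shift $c$ absorbs the sampling error. Indeed, by \eqref{eq:err} and Lemma~\ref{lem:op}(a),
\[
\Phi U_{k,j+1}\le U'+\gamma\Big(c+\frac c{2\beta}\Big)\le U'+c-\frac c{2\beta}\le U_{k,j+1}.
\]
Lemma~\ref{lem:op}(d) completes the proof.
\end{proof}

\subsection{Comparison with a Tree}

Fix a tree $S$ with $|S|\le C$. It appears only in the analysis. A function on states is regarded as a function on histories through the last state. For a function $g$ on histories, write $Pg(h,a)=\E\,g(h,a,X')$, where $X'$ is the next state.

We first encode the paths of $S$ with about $\log C$ nats. Let $S_T$ be the part of $S$ of depth less than $T$, where $\beta\gamma^T\le\eps/4$. Let $w(h)$ be the expected number of leaves below $h$. That is, $w=1$ outside $S_T$, and $w(h)=\sum_aPw(h,a)$ on $S_T$. Induction on the depth gives $w(x_0)=1+(A-1)|S_T|\le AC$. For $h\in S_T$ define a distribution $\mu(\cdot|h)$ on actions, and define the code length $\chi$ up to the exit from $S_T$:
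\[
\mu(a|h)=\frac{Pw(h,a)}{w(h)},\qquad \chi(h_t)=\sum_{s<t}\log\frac1{\mu(a_s|h_s)} .
\]
Let $S'=\{h\in S_T:\chi(h)<KB\}$. This is a tree.

\begin{lem}[Long codewords are rare]\label{lem:code}
For every action $a$, we have $Q_{S'}(a)\le Q_S(a)+\eps/2$.
\end{lem}

\begin{proof}
The quantity inside the expectation that defines $Q_S$ lies in $[0,\beta]$. Replacing $S$ by $S_T$ changes it by at most $\beta\gamma^T\le\eps/4$.

Let $\sigma\le T$ be the exit time from $S_T$. Under any policy, $e^{\chi(h_t)}w(h_t)$ is a martingale up to time $\sigma$, because $Pw(h,a)/\mu(a|h)=w(h)$. Hence $\E e^{\chi(h_\sigma)}\le AC$. By Markov's inequality, the path leaves $S'$ before time $\sigma$ with probability at most $ACe^{-KB}\le\eps/(4\beta)$.
\end{proof}

From now on a \emph{node} is a finite history with any initial state. Give $h\in S'$ the rank $K-\lfloor\chi(h)/B\rfloor\in\{1,\dots,K\}$, and give all other nodes rank $0$. Ranks do not increase along a path. Define
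\[
W=\bar V\ \text{ outside }S',\qquad W(h)=\max_a\,(r+\gamma PW)(h,a)\ \text{ on }S'.
\]
Backward induction gives $W\ge0$ and $(r+\gamma PW)(x_0,a)=Q_{S'}(a)$.

For $1\le k\le K$, define on the nodes of rank at most $k$
\[
v_k(h)=\begin{cases}(K-k+1)B-\chi(h)+\ell&\text{if $h$ has rank }k,\\ 0&\text{if $h$ has lower rank},\end{cases}
\qquad W_{k,j}=W+\tau_j(v_k+D_0).
\]
We have $v_k+D_0\le D$. If $h$ has rank $k$, then $v_k(h)\ge\ell$, and every child satisfies $v_k(h,a,x')\le\big(v_k(h)+\log\mu(a|h)\big)^+$. Therefore
\begin{equation}\label{eq:kraft}
\log\sum_ae^{Pv_k(h,a)}\le\log\big(e^{v_k(h)}+A\big)\le v_k(h)+1/\beta .
\end{equation}

The next lemma is the core of the proof.

\begin{lem}[Progress]\label{lem:progress}
Let $1\le k\le K$ and $j\ge0$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item $\Phi_{k,j}U_{k,j}\le U_{k,j}$;
\item $U_{k,j}\le W_{k,j}$ on nodes of rank at most $k$;
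\item $U_{k-1,j+L}\le W+D\tau_{j+L}$ on nodes of rank less than $k$.
\end{enumerate}
Then $U_{k,j+1}\le W_{k,j+1}$ on nodes of rank at most $k$.
\end{lem}

\begin{proof}
Use the notation of Lemma~\ref{lem:round}. Let $X=(W_{k,j}-U)/\tau\ge0$ be the slack in the error bound, and let $\omega'=(\omega-4\xi)^+$. We claim that
\begin{equation}\label{eq:key}
mZ\le1+X\qquad\text{on nodes of rank at most }k .
\end{equation}
Since $1+X+\omega'\le(1+X)e^{\omega'}$, the upper bound in \eqref{eq:Z} shows that \eqref{eq:key} holds at any node where
\begin{equation}\label{eq:suff}
m\min\{1,\,4p+Y\}\le1+X+\omega' .
\end{equation}

\emph{Nodes of rank less than $k$.} By Lemma~\ref{lem:op}(a) and (iii),
\[
\Phi U\le W+(D+1)\rho^L\tau+4m\ell\tau .
\]
Hence $X+\omega=(W_{k,j}-\Phi U)/\tau\ge m$ by \eqref{eq:par}. As $\omega'\ge\omega-1$, inequality \eqref{eq:suff} holds.

\emph{Nodes of rank $k$.} These have depth less than $T$, so we may use backward induction on the depth. Assume \eqref{eq:key} at all children of $h$. For each action $a$ we have $(r+\gamma PW)(h,a)\le W(h)$ and $Q_U(h,a)=F_\tau U(h)+\tau\log\pi(a|h)$. Subtracting these, and using $v_k\ge0$, we get
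\[
\gamma PX(h,a)\le\frac{W(h)-F_\tau U(h)}{\tau}+Pv_k(h,a)-\log\pi(a|h)+D_0-\frac{D_0}{\beta}.
\]
Average over $a\sim\pi(\cdot|h)$. By Jensen's inequality and \eqref{eq:kraft}, the average of $Pv_k-\log\pi$ is at most $v_k(h)+1/\beta$. By Lemma~\ref{lem:op}(b), $(U-F_\tau U)/\tau\le\omega-4mp+4m/\beta$. It follows that, at $h$,
\[
\gamma\sum_a\pi(a|h)PX(h,a)\le X+\omega-4mp+\frac{4m+1-D_0}{\beta}.
\]
The induction hypothesis gives $mY\le m/\beta+\gamma+\gamma\sum_a\pi(a|h)PX(h,a)$. Using $\gamma+1/\beta=1$, $D_0\ge9m$ and $\xi\le m/\beta$, we conclude that
\[
m(4p+Y)\le1+X+\omega-\frac{D_0-5m}{\beta}\le1+X+\omega-4\xi .
\]
This proves \eqref{eq:suff}, and with it \eqref{eq:key}.

Now $\tilde Z\le(2+X)/m$, so
\[
U'\le W_{k,j}+\tau\Big(-X+\log\frac{2+X}{m}\Big)\le W_{k,j}-\tau\log\frac m2=W_{k,j}-(D+2)c .
\]
By \eqref{eq:err}, $U_{k,j+1}\le W_{k,j}-Dc$. This is at most $W_{k,j+1}$, because $v_k+D_0\le D$.
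\end{proof}

\begin{prop}\label{prop:all}
For $0\le k\le K$ and $j\ge0$, we have $U_{k,j}\ge V^*$ on $\mX$, and $U_{k,j}\le W+D\tau_j$ on nodes of rank at most $k$.
\end{prop}

\begin{proof}
For $k=0$ both claims hold because $U_{0,j}=\bar V$. Let $k\ge1$, and assume them for $k-1$ and all $j$. Then condition (iii) of Lemma~\ref{lem:progress} holds for all $j$.

Every state is the last state of some node of rank $0$. Hence $U_{k-1,L}\le\beta+D\tau_L$ on $\mX$. By Lemma~\ref{lem:op}(a), \eqref{eq:par} and $\tau_0=\beta$,
\[
\Phi_{k,0}U_{k,0}\le\tau_0\big(1+(D+1)\rho^L+4m\ell\big)\le D_0\tau_0=U_{k,0}.
\]
Also $U_{k,0}\le W_{k,0}$, since $W$ and $v_k$ are nonnegative. So conditions (i) and (ii) hold for $j=0$. By Lemmas~\ref{lem:super} and~\ref{lem:progress} they hold for every $j$. Condition (ii) gives the second claim.

By (i) and $O_{k,j}\ge V^*$, we have $U_{k,j}\ge\min\{FU_{k,j},V^*\}$. The finite number $\Delta=\sup_x(V^*-U_{k,j})(x)$ therefore satisfies $\Delta\le\gamma\Delta^+$. Hence $\Delta\le0$.
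\end{proof}

\subsection{Accuracy and Number of Calls}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All nodes have rank at most $K$. By Proposition~\ref{prop:all} and Lemma~\ref{lem:code},
\[
Q^*(x_0,a)\le Q_{U_{K,J}}(x_0,a)\le Q_{S'}(a)+D\tau_J\le Q_S(a)+3\eps/4 .
\]
The function $U_{K,J}$ does not depend on $S$, so this holds for every tree with $|S|\le C$. By Lemma~\ref{lem:sample}, all $A$ averages computed by RRP have error at most $\xi\tau_J$, except with probability $2A(\zeta/2)^{\lceil\log(2/\delta)\rceil}\le\delta$. Since $2\xi\tau_J\le\eps/4$, the accuracy claim follows.

Let $G=10nM(A+2+3q^2)$. We show by induction on $j+kL$ that $\Round(k,j,\cdot)$ makes at most $G^{j+kL+1}-1$ calls. By the induction hypothesis, each invocation of $\Val$ or $\QVal$ with indices $(k,j)$ makes at most
\[
M4^j+\sum_{i<j}M4^{j-i}G^{i+kL+1}\le9MG^{j+kL}
\]
calls. The same final bound holds for the indices $(k-1,j+L)$. One step of the round makes at most $A+2+3q^2$ such invocations and one further call. There are at most $n$ steps, which completes the induction.

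In total RRP makes at most $\lceil\log(2/\delta)\rceil\,G^{J+KL+1}$ calls. The definitions give
\[
G=O\big(Am(1+\beta/m)^3\log^6\Theta\big),\qquad J=O\big(m\ell\log m\,\log(\Theta/\eps)\big),
\]
and $KL\le L+(L/B)\log(4AC\beta/\eps)$. The power of $C$ is thus $\alpha_1=(L/B)\log G$. By \eqref{eq:par} this equals $(1+O(1/u))\log G/\log m$, which has the stated form. Since $L=O(m\ell)$ and both $\ell$ and $\log G$ are $O(\log\Theta)$, the remaining factors are at most $(\Theta/\eps)^{\alpha_2}\log(2/\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Assume $N<\infty$. Each handle has a history, namely the path of calls that produced it. Let $\nu(E)$ be the expected number of calls made from handles whose history lies in $E$. The total mass of $\nu$ is $N$, and $\Lambda$ is finite at each depth. Apply the Hahn decomposition to $\nu-\Lambda/3$ at each depth. This gives a set $S_0$ such that
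\[
\Lambda(S_0)\le3N,\qquad \nu(E)\le\Lambda(E)/3\quad\text{whenever }E\cap S_0=\emptyset .
\]
Let $S$ consist of the histories all of whose prefixes of positive depth lie in $S_0$. Then $S$ is a tree, and $|S|\le3N+1$.

Suppose that $V_S>v$, and choose a deterministic policy $\pi$ whose optimistic value in $S$ exceeds $v$. Let $E$ be the set of histories that follow $\pi$ and leave $S$ exactly at their last step. Then $E\cap S_0=\emptyset$ and $\Lambda(E)=\Pr_\pi(\sigma<\infty)\le1$. So the planner makes a call from a history in $E$ with probability at most $1/3$.

Construct an MDP $\mM'$ whose states are the histories. Outside $E$, it generates rewards and extends the history as $\mM$ does. A history in $E$ with last state $x$ is absorbing, and it pays $(1-\gamma)\bar V(x)\in[0,1]$ under every action. With the heuristic $\bar V$ evaluated at the last state, $\mM'$ satisfies Assumption~\ref{ass}. The value of $\pi$ in $\mM'$ is its optimistic value in $S$. Hence the optimal value of $\mM'$ exceeds $v$.

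The runs of the planner on $\mM$ and $\mM'$ can be coupled to agree until the first call from $E$. On $\mM'$ the output is therefore at most $v$ with probability at least $3/4-1/3>1/4$. This contradicts soundness, so $V_S\le v$.

For the last claim, add $\eps$ to the output of an $\eps$-correct planner. The result is sound, and the first claim applies with $v=V^*(x_0)+2\eps$. \qed

\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

Let $\mM_T$ be the MDP with states $(x,t)$ whose rewards vanish from time $T=T(\eps)$ on. Give it the heuristic that equals $\beta$ for $t<T$ and $0$ afterwards. It satisfies Assumption~\ref{ass}. Write $V_T=V_T(x_0,0)$, so that $V^*(x_0)-\eps\le V_T\le V^*(x_0)$. Let $S$ be the tree whose size is $\mN=\mN(\eps)$. For $h\in S$, let $S_h$ be the subtree below $h$, regarded as a tree for $\mM_T$ rooted at the last state of $h$. Put $|S_h|=0$ for $h\notin S$.

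\medskip\noindent{\bf Step 1. The tree separates good actions from bad ones.}
Let $h$ have depth $s<T$ and $\Gamma(h)\le\eps/2$. Then $h\in S$, because $\beta\gamma^t>\eps$ for $t<T$. Put $g(a)=V_T(x_s,s)-Q_T(x_s,s,a)$. For a policy that starts at $h$ with action $a$ and leaves $S$ at time $\sigma\le T$, telescoping the Bellman equation gives
\[
\E\Big[\sum_{t=s}^{\sigma-1}\gamma^tr(x_t,a_t)+\gamma^\sigma V_T(x_\sigma,\sigma)\Big]=\gamma^sV_T(x_s,s)+\E\big[\Gamma(h)-\Gamma(h_\sigma)\big].
\]
Replace $V_T(x_\sigma,\sigma)$ by the heuristic. If $\sigma=T$ this changes nothing, and $\Gamma(h)-\Gamma(h_\sigma)\le-\gamma^sg(a)$. If $\sigma<T$ it adds at most $\beta\gamma^\sigma$, and
\[
\beta\gamma^\sigma+\Gamma(h)-\Gamma(h_\sigma)\le\eps/2-\beta\gamma^\sigma\le-\eps/2 .
\]
Therefore
\begin{equation}\label{eq:sep}
\gamma^sQ_{S_h}(a)\le\gamma^sV_T(x_s,s)-\min\{\gamma^sg(a),\,\eps/2\}.
\end{equation}
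In particular $V_S\le V_T$.

\medskip\noindent{\bf Step 2. A greedy policy.}
Let $\pi_C$ be the following policy. At each time $s<T$ it runs RRP$\big(C,\frac{\eps}{4T},\frac{\eps}{\beta T}\big)$ on $\mM_T$ from $(x_s,s)$, and plays an action with the largest estimate. From time $T$ on it plays a fixed action.

Suppose that $C\ge\mN\beta T/\eps$. Call time $s$ \emph{bad} if $|S_{h_s}|>C$, or if the conclusion of Theorem~\ref{thm:main} fails for the run at time $s$. Under any policy the law of $h_s$ is at most $\Lambda$, so $\E|S_{h_s}|\le\mN$. By Markov's inequality and a union bound, some time is bad with probability at most $2\eps/\beta$.

If $s$ is not bad and $\Gamma(h_s)\le\eps/2$, then the chosen action satisfies
\[
V_T(x_s,s)\le\hat Q(a)\le Q_{S_{h_s}}(a)+\eps/(4T).
\]
By \eqref{eq:sep}, $\gamma^sg(a)\le\eps/(4T)$. By induction, $\Gamma\le\eps/4$ up to the first bad time. The conditional expectation of its later increase is at most $\beta$. So the value of $\pi_C$ in $\mM_T$, which equals $V_T-\E\,\Gamma(h_T)$, is at least $V_T-9\eps/4$.

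\medskip\noindent{\bf Step 3. The stopping rule.}
For $i=1,2,\dots$ put $C=2^i$ and $\delta_i=\delta/(4i^2)$. Let $\hat V$ be the largest output of RRP$(C,\eps/4,\delta_i)$ on $\mM_T$. Estimate the value of $\pi_C$ in $\mM_T$ to within $\eps/4$, with failure probability $\delta_i$, from $O(\beta^2\eps^{-2}\log(2/\delta_i))$ independent executions. If $\hat V$ exceeds this estimate by at most $3\eps$, stop and return $\hat V$ and $\pi_C$.

With probability at least $1-\delta$, none of these estimates fails. On this event $\hat V\ge V_T$ at every stage. At stopping, $\pi_C$ has value at least $\hat V-13\eps/4$ in $\mM_T$, and at least as much in $\mM$. Its value in $\mM_T$ is also at most $V_T$. These facts give both accuracy claims.

On the same event, the planner stops no later than the first stage with $C\ge\mN\beta T/\eps$. Indeed, at that stage $\hat V\le V_T+\eps/4$ by Step 1, and the estimate is at least $V_T-10\eps/4$ by Step 2. Since $T\le1+\beta\log(\beta/\eps)$ and $\mN\le A^T$, the number of stages is polynomial in $\Theta/\eps$. Summing the bound of Theorem~\ref{thm:main} over all runs of RRP proves the theorem. \qed

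\section{Proofs of Corollaries~\ref{cor:kappa} and~\ref{cor:lip}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
By the definition of $\kappa$, we have $\mN(\eps)\le\eps^{-\log\kappa/\log(1/\gamma)-o(1)}$. The upper bound follows from Theorem~\ref{thm:pac} and \eqref{eq:sharp}, because $1/\log(1/\gamma)\ge\beta-1$.

For the lower bound, choose $b_t\in\{1,A\}$ successively so that $\kappa^t\le\prod_{s<t}b_s<A\kappa^t$ for all $t$. Take the states $0,1,2,\dots$ and an absorbing sink with zero reward. At state $t$, exactly $b_t$ actions pay $1/2$ and lead to $t+1$. The others pay $0$ and lead to the sink. Let $x_0=0$ and $\bar V\equiv\beta$.

Entering the sink at time $s<T$ adds at least $\gamma^s/2$ to $\Gamma$. Such a history stays near-optimal for a number of further steps that depends only on $\gamma$. Hence the branching factor is $\kappa$.

Here $V^*(x_0)=\beta/2$. A tree that omits a history of depth $t$ avoiding the sink has $V_S\ge\beta/2+\beta\gamma^t/2$. So $C(2\eps)\ge\kappa^t$ whenever $\beta\gamma^t>4\eps$, and Theorem~\ref{thm:lower} gives the claim.
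\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
All transition densities are dominated by the integrable function
\[
\bar p(y)=\sum_ap(y|x_0,a)+\mathrm{diam}(\mX)\,W_p(y).
\]
Let $b_\eta(y)$ be the number of actions with $V^*(y)-Q^*(y,a)\le\eta$, and let $\psi(\eta)=\int(b_\eta-1)\bar p\,dy$. The function $\psi$ is bounded. By dominated convergence, $\psi(\eta)\to0$ as $\eta\to0$.

Truncation changes the gaps at time $s$ by at most $\beta\gamma^{T-s}$. So in a near-optimal history of depth $t<T$, the action at time $s$ has untruncated gap at most $3\beta\gamma^{t-s}$. Sum over actions and integrate over states, backward in time. The $\Lambda$-measure of these histories is then at most
\[
A\prod_{i=1}^{t-1}\big(1+\psi(3\beta\gamma^i)\big)=e^{o(t)},
\]
uniformly in $\eps$. Hence $\kappa=1$. Theorem~\ref{thm:pac} and \eqref{eq:quasi} give the exponent.
\end{proof}

\end{document}
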